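# Budgeted Intersection of a Binary and a Ternary Matroid: Tight Additive Hardness via Modular Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger, Bonifaci, Grandoni and Schäfer used the gasoline puzzle to solve maximum-weight matroid intersection with one budget up to an additive error of twice the largest weight $w_{\max}$. They derived a PTAS and asked for an FPTAS. An FPTAS has since been ruled out for general matroids. That lower bound does not cover matroids given by matrices, and for two matrices over the same field there is a randomized pseudo-polynomial algorithm.

We show that this algorithm needs the common field. For a binary and a ternary matroid, both given by matrices, the problem is NP-hard even with weights in $\{1,2\}$ and costs in $\{0,1\}$. For every fixed $\varepsilon>0$ it is also NP-hard to achieve additive error $(1-\varepsilon)w_{\max}$, with weights depending on $\varepsilon$. This is tight, because the error of the gasoline algorithm is in fact at most $w_{\max}$. The results hold for any two fixed fields of different characteristic, each finite or $\mathbb{Q}$. The proof applies the Barrington–Beigel–Rudich polynomials recursively, so that each round of gadgets checks the consistency of the previous round.

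## 1 Introduction

For many optimization problems, a linear side constraint with small integer coefficients can be handled algebraically. One writes the feasible solutions as the monomials of a determinant and extracts a coefficient. For matroid intersection this requires both matroids to be represented over one field. The combinatorial algorithms for the unconstrained problem have no such requirement. In this paper we ask what happens to the constrained problem when each matroid has its own field.

In the *budgeted matroid intersection problem*, the input consists of two matroids $\mathscr{M}_1,\mathscr{M}_2$ on a set $E$ of $m$ elements, non-negative weights $w$ and costs $c$ on $E$, and a budget $B\ge 0$. The task is to compute

$$\mathrm{opt} := \max\{w(X) : X \text{ independent in } \mathscr{M}_1 \text{ and } \mathscr{M}_2,\ c(X)\le B\}.$$

We write $w_{\max}$ for the largest weight of an element.

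In the *exact common basis problem*, the input consists of two matroids, non-negative integers $a(e)$ for $e\in E$, and a target $W$. The question is whether some common basis $X$ has $a(X)=W$.

Throughout, $\mathbb{K}_1$ and $\mathbb{K}_2$ are fixed fields, each finite or equal to $\mathbb{Q}$. An instance is *over* $(\mathbb{K}_1,\mathbb{K}_2)$ if $\mathscr{M}_j$ is given as the column matroid of a matrix over $\mathbb{K}_j$, for $j=1,2$.

**Our Contribution.** Suppose that $\mathbb{K}_1$ and $\mathbb{K}_2$ have different characteristics. The smallest example is a binary and a ternary matroid. We prove the following for instances over $(\mathbb{K}_1,\mathbb{K}_2)$.

1. The exact common basis problem is strongly NP-complete (Theorem 1).
2. Budgeted matroid intersection is NP-hard with weights in $\{1,2\}$ and costs in $\{0,1\}$. Unless P = NP it has no FPTAS, even if the budget may be exceeded by a factor $1+\varepsilon$ (Theorem 2).
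3. For every fixed $\varepsilon>0$, it is NP-hard to find a feasible solution of weight at least $\mathrm{opt}-(1-\varepsilon)w_{\max}$. One may even take $\varepsilon=m^{\eta-1}$ for any fixed $\eta\in(0,1)$. With any fixed number $k$ of budgets, additive error $(k-\varepsilon)w_{\max}$ is NP-hard for every fixed $\varepsilon>0$ (Theorem 3).

Two upper bounds, both easy consequences of earlier work, show that these results are sharp (see the Appendix). First, the algorithm of Berger et al. [2] returns weight at least $\mathrm{opt}-w_{\max}$ for arbitrary matroids. Unless P = NP, the constant $1$ is therefore optimal for one budget, already for a binary and a ternary matroid. Second, for equal characteristics and polynomially bounded integer data, the decision problems are in RP [3]. Unless RP = NP, they are therefore strongly NP-hard exactly when the characteristics differ.

We reduce from 3-SAT. Each variable becomes an even cycle, whose two perfect matchings are the two truth values. The matroids inspect the assignment at certain vertices of these cycles, called *ports*. The difficulty is that a common basis need not be a perfect matching. It may leave one port empty and cover another twice, and so show different truth values at different ports. We exclude such bases in three steps.

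*Bounding Step:* We turn a branching program of depth $\Lambda$ into a linear matroid with one port per node. Under a single linear inequality, a basis of this matroid has at most $\Lambda$ empty ports, however wide the program is.

*Compression Step:* Suppose that we have many tests and know that at most $L$ of them fail. Two branching programs of depth $O(\sqrt L)$, one in each characteristic, can verify that none fails. They create a new test for each of their ports, namely that the port is not empty. By the bounding step, only $O(\sqrt L)$ of the new tests can fail. The number of tests grows, but the number of possible failures shrinks. Starting from the clauses and repeating $O(\log\log L)$ times brings it down to a constant.

*Final Step:* A constant number of failures is detected by a constant number of power sums. These and the inequalities of all rounds are enforced by one equation with polynomially bounded coefficients.

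**Related Work.** Berger et al. [2] obtain additive error $2w_{\max}$ and a PTAS for budgeted matching and budgeted matroid intersection, and ask whether these problems have FPTASs. Doron-Arad, Kulik and Shachnai [5] improve both schemes to EPTASs. For a fixed number of budgets, randomized approximation schemes for matroid intersection are given by Grandoni and Zenklusen [9] in the representable case and by Chekuri, Vondrák and Zenklusen [4] in general. The former builds on the randomized pseudo-polynomial algorithm of Camerini, Galbiati and Maffioli [3], which works over a single field.

Two earlier lower bounds are closest to ours. Doron-Arad, Kulik and Shachnai [6] exclude pseudo-polynomial algorithms and FPTASs already for one matroid. They do so in the oracle model and, assuming P ≠ NP, for paving matroids whose independence test evaluates a Boolean formula. By [3], such hardness for a single matroid with small weights cannot carry over to a matroid given by a matrix, unless RP = NP. Hörsch, Imolay, Mizutani, Oki and Schwarcz [10] show that finding a common basis with an odd number of marked elements takes exponentially many independence queries. Hence the exact common basis problem with $0/1$ weights is hard in the oracle model. Our lower bounds hold for explicit matrices over fixed fields. To our knowledge, neither strong NP-hardness nor the non-existence of an FPTAS was known in this setting.

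For a single matroid, Eisenbrand, Rohwedder and Węgrzycki [8] solve the exact problem in fixed-parameter time with respect to the largest weight. Doron-Arad, Shachnai and Shmerler [7] show that matroid intersection with a covering constraint has no EPTAS unless FPT = W[1].

We borrow two tools. The polynomials of degree $O(\sqrt L)$ are those of Barrington, Beigel and Rudich [1]. They have also been applied recursively to build small modular circuits; see, e.g., [11]. Expressing a branching program as a determinant goes back to Valiant [12]. What we add is the bound on the number of empty ports, and the recursion in which gadgets check other gadgets.

**Organization of the Paper.** Section 2 collects facts on subdivisions, modular counting and branching programs. Section 3 treats the exact common basis problem, and Section 4 the budgeted problem. Section 5 lists open problems. The two upper bounds are in the Appendix.

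## 2 Preliminaries

In Sections 2–4, the fields $\mathbb{K}_1$ and $\mathbb{K}_2$ have different characteristics, and $\gamma\ge2$ denotes the larger one.

### 2.1 Matroids and Subdivisions

A set is a basis of a direct sum of matroids if and only if its restriction to each summand is a basis of that summand. Matrices for the summands over a field give a block-diagonal matrix for the sum.

Our ground sets are edge sets of 2-regular bipartite multigraphs, with sides numbered 1 and 2. For an edge set $X$ and a vertex $v$, let

$$\delta_X(v):=\deg_X(v)-1\in\{-1,0,1\}.$$

We call $v$ *empty* if $\delta_X(v)=-1$ and *full* if $\delta_X(v)=1$.

A *subdivision* $H'$ of such a graph $H$ is obtained by inserting an even number of new vertices, possibly zero, into each edge. It is again 2-regular and bipartite. Each edge $e$ becomes a path whose edges we call *odd* and *even* alternately, both end edges being odd.

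Suppose that $X'\subseteq E(H')$ has degree one at every new vertex. On the path of each $e$, the set $X'$ then consists either of all odd edges or of all even edges. The *trace* of $X'$ in $H$ is the set of edges $e$ for which the first case holds. Thus $e$ is in the trace if and only if the end edges of its path are in $X'$, and the trace has the same degree as $X'$ at every vertex of $H$. Every subset of $E(H)$ is the trace of exactly one such $X'$. Subdivisions compose, and so do traces.

### 2.2 Modular Counting

The next lemma is the construction of [1], with a routine variant for characteristic zero. It is the only place where we use that the characteristics differ.

**Lemma 1.** *(Counting Lemma) Let $L\ge1$ be an integer and $D:=\lfloor\gamma\sqrt L\rfloor$. In time polynomial in $L$ one can compute integers $\alpha_{j,d}$, for $j\in\{1,2\}$ and $0\le d\le D$, such that the functions*

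$$g_j(\kappa):=\sum_{d=0}^{D}\alpha_{j,d}\binom{\kappa}{d}$$

*have the following property. For $\kappa\in\{0,\dots,L\}$, we have both $g_1(\kappa)\ne0$ in $\mathbb{K}_1$ and $g_2(\kappa)\neq0$ in $\mathbb{K}_2$ if and only if $\kappa=0$.*

*Proof.* Suppose that $\mathbb{K}_j$ has characteristic $p>0$. Let $Q_j$ be the smallest power of $p$ that exceeds $\sqrt L$. Then $Q_j\le p\sqrt L$, so $Q_j\le D$. Set

$$g_j(\kappa):=\sum_{d=0}^{Q_j-1}(-1)^d\binom{\kappa}{d}.$$

We have $g_j(0)=1$, and $g_j(\kappa)=(-1)^{Q_j-1}\binom{\kappa-1}{Q_j-1}$ for $\kappa\ge1$. By Lucas' theorem, this binomial coefficient is non-zero modulo $p$ exactly when $\kappa-1\equiv Q_j-1 \pmod{Q_j}$. Hence $g_j(\kappa)\neq0$ in $\mathbb{K}_j$ if and only if $Q_j$ divides $\kappa$.

If both characteristics are positive, then $Q_1$ and $Q_2$ are coprime and $Q_1Q_2>L$, which proves the claim.

Otherwise, say $\mathbb{K}_2=\mathbb{Q}$, set $g_2(\kappa):=\prod_{r=1}^{\lfloor L/Q_1\rfloor}(\kappa-rQ_1)$. This polynomial has degree less than $\sqrt L$, is non-zero at $0$, and vanishes at all positive multiples of $Q_1$ up to $L$. Its coefficients in the binomial basis are its iterated forward differences at $0$. These are integers of polynomial bit length. $\square$

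### 2.3 Branching Programs

A *branching program* $\Gamma$ of depth $\Lambda$ over a field $\mathbb{K}$ is a digraph with a source $s$, a sink $t$, and a set $V$ of inner nodes. Each $v\in V$ has a *layer* $\ell(v)\in\{1,\dots,\Lambda\}$, and every arc between inner nodes leads to a strictly higher layer. Each arc $uv$ has a label $\beta(uv)\in\mathbb{K}$. We require an arc $st$ with a non-zero label.

The *value* of a path is the product of its labels. For $Y\subseteq V$, let $\mathrm{val}(Y)$ be the total value of the $s$–$t$ paths all of whose inner nodes lie in $Y$.

A *test* is a set of one, two or three edges of a graph. An edge set $Z$ *fails* a test if it is disjoint from it.

**Lemma 2.** *Let $\tau_1,\dots,\tau_n$ be tests, let $D\ge1$, and let $\alpha_0,\dots,\alpha_D\in\mathbb{K}$ with $\alpha_0\ne0$. One can construct in polynomial time a branching program of depth $3D$ with at most $3Dn$ inner nodes, each of which* reads *one edge, such that the following holds. If $Z$ fails exactly $\kappa$ of the tests, and $Y$ is the set of nodes that read an edge outside $Z$, then*

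$$\mathrm{val}(Y)=\sum_{d=0}^D\alpha_d\binom\kappa d.$$

*Proof.* The inner nodes are the triples $(d,b,r)$ with $1\le d\le D$, $1\le b\le n$ and $1\le r\le|\tau_b|$. Node $(d,b,r)$ lies in layer $3(d-1)+r$ and reads the $r$-th edge of $\tau_b$. The following arcs are present whenever both ends exist:

- $s\to(1,b,1)$ and $(d,b,r)\to(d,b,r+1)$, with label $1$;
- $(d,b,|\tau_b|)\to(d+1,b',1)$ for $b'>b$, with label $1$;
- $(d,b,|\tau_b|)\to t$, with label $\alpha_d$;
- $s\to t$, with label $\alpha_0$.

The $s$–$t$ paths correspond to the sequences $b_1<\dots<b_d$ with $0\le d\le D$. Such a path has value $\alpha_d$. Its inner nodes all lie in $Y$ exactly when $Z$ fails each of $\tau_{b_1},\dots,\tau_{b_d}$. $\square$

## 3 Hardness of the Exact Common Basis Problem

We first turn a branching program into a matroid (Section 3.1). We then attach such matroids to a graph in rounds (Section 3.2), and finally choose the numbers $a(e)$ and the target (Section 3.3).

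### 3.1 The Matroid of a Branching Program

Let $\Gamma$ be a branching program of depth $\Lambda$ over $\mathbb{K}$. We work in $\mathbb{K}^{V\cup\{t\}}$, with unit vectors $\mathbf{1}_v$. For $u\in V\cup\{s\}$ let $\mathrm{out}(u):=\sum_{uv}\beta(uv)\mathbf{1}_v$, where the sum is over the arcs leaving $u$. Each $v\in V$ gives two elements $v^+$ and $v^-$, and there is one auxiliary element $z$. Their vectors are

$$v^+:\ \mathbf{1}_v-\mathrm{out}(v),\qquad v^-:\ \mathbf{1}_v,\qquad z:\ \mathrm{out}(s).$$

Let $\mathscr{N}(\Gamma)$ be obtained from the matroid of these vectors by contracting $z$. The $t$-coordinate of $z$ is non-zero, so $z$ and the elements $v^-$ span the whole space. Hence $\mathscr{N}(\Gamma)$ has rank $|V|$, and $X$ is a basis of it if and only if $X\cup\{z\}$ is a basis of $\mathbb{K}^{V\cup\{t\}}$. One pivot gives a matrix for $\mathscr{N}(\Gamma)$ over $\mathbb{K}$.

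In line with Section 2.1, we put $\delta_X(v):=|X\cap\{v^+,v^-\}|-1$ and call $v$ empty if $\delta_X(v)=-1$.

**Lemma 3.** *For $Y\subseteq V$, the set $X_Y:=\{v^+:v\in Y\}\cup\{v^-:v\in V\setminus Y\}$ is a basis of $\mathscr{N}(\Gamma)$ if and only if $\mathrm{val}(Y)\neq0$.*

*Proof.* Order $V$ by layers. On the coordinates in $V$, the vectors of $X_Y$ form a triangular matrix with unit diagonal. They therefore span a hyperplane.

Define a linear functional $\psi$ by $\psi(\mathbf{1}_t):=1$ and then, in order of decreasing layer, by $\psi(\mathbf{1}_v):=\psi(\mathrm{out}(v))$ for $v\in Y$ and $\psi(\mathbf{1}_v):=0$ for $v\notin Y$. It is non-zero and vanishes on $X_Y$, so its kernel is that hyperplane. By induction, $\psi(\mathbf{1}_v)$ is the total value of the $v$–$t$ paths whose nodes other than $t$ all lie in $Y$. Thus $\psi(z)=\mathrm{val}(Y)$, and $z$ is outside the hyperplane exactly when $\mathrm{val}(Y)\ne0$. $\square$

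In general $\mathscr{N}(\Gamma)$ has many bases that are not of the form $X_Y$. The next lemma controls all of them.

**Lemma 4.** *(Bounding Lemma) Every basis $X$ of $\mathscr{N}(\Gamma)$ satisfies $\sum_{v\in V}\delta_X(v)=0$ and*

$$|\{v\in V: v\text{ is empty}\}|\ \le\ \Lambda+\sum_{v\in V}(\Lambda-\ell(v))\,\delta_X(v).$$

*Proof.* The equation says that $|X|=|V|$.

For the inequality, fix $i\in\{1,\dots,\Lambda\}$. Let $U$ be the set of nodes in layers below $i$, and let $S$ be the set of empty nodes in layer $i$. Project onto the coordinates $U\cup S$. If $v\in V\setminus(U\cup S)$, then $v^+$ and $v^-$ project to zero, because their supports contain only $v$, $t$, and nodes in layers above $i$. The nodes of $S$ contribute no element to $X$. So the only vectors of $X\cup\{z\}$ that can have a non-zero projection are $z$ and those belonging to nodes of $U$. The projections span $\mathbb{K}^{U\cup S}$, and hence

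$$|U|+|S|\ \le\ 1+\sum_{v\in U}\big(1+\delta_X(v)\big).$$

That is, $|S|\le1+\sum_{v:\,\ell(v)<i}\delta_X(v)$. Summing over $i$ gives the claim. $\square$

### 3.2 Building the Two Matroids

Fix a 3-SAT formula with $L_0\ge4$ clauses in which every variable occurs. Set $h:=\lceil\log_2\log_2L_0\rceil$ and, for $i=1,\dots,h$,

$$D_i:=\lfloor\gamma\sqrt{L_{i-1}}\rfloor,\qquad L_i:=6D_i.$$

Since $L_i\le6\gamma\sqrt{L_{i-1}}$, induction gives $L_i\le36\gamma^2L_0^{1/2^{i}}$. Consequently

$$L_h\le72\gamma^2,\qquad \prod_{i=1}^h(L_i+1)\le(72\gamma^2)^hL_0=L_0(\log L_0)^{O(1)}. \tag{1}$$

We define graphs $H_0,\dots,H_h$, each a subdivision of the previous one, and a list $\mathscr{T}_i$ of tests in each $H_i$. Every vertex is either *plain* or a *port*.

For each variable $x$, the graph $H_0$ has two plain vertices, one on each side. They are joined by two parallel edges named $x$ and $\neg x$. The tests in $\mathscr{T}_0$ are the clauses. Thus the perfect matchings of $H_0$ are the truth assignments, and an assignment is satisfying if and only if it fails no test.

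Round $i$, for $i=1,\dots,h$, has four steps.

1. Apply the Counting Lemma with $L=L_{i-1}$ to get functions $g_{i,1}$ and $g_{i,2}$. For $j=1,2$, apply Lemma 2 to $\mathscr{T}_{i-1}$ and the coefficients of $g_{i,j}$. This is allowed because the constant coefficient $g_{i,j}(0)$ is non-zero in $\mathbb{K}_j$. We obtain a program $\Gamma_{i,j}$ of depth $3D_i$ over $\mathbb{K}_j$ whose nodes read edges of $H_{i-1}$.

2. For each $j$ and each inner node $v$ of $\Gamma_{i,j}$, insert a separate pair of consecutive new vertices into the edge that $v$ reads. The one on side $j$ is a port and is identified with $v$. The other is plain. Call the resulting graph $H_i$, and let $V_i$ be the set of ports created in this round.

3. Each $v\in V_i$ is incident to one even and one odd edge of its path in $H_i$. Name the even edge $v^+$ and the odd edge $v^-$. Whenever such an edge is subdivided later, its name passes to the piece incident to $v$.

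4. Let $\mathscr{T}_i$ consist of the tests $\{v^+,v^-\}\subseteq E(H_i)$ for $v\in V_i$.

Let $H:=H_h$ and $E:=E(H)$. For each side $j$, the pairs of edges at the vertices of that side partition $E$. Define $\mathscr{M}_j$ as the direct sum of

- the matroids $\mathscr{N}(\Gamma_{i,j})$ for $i=1,\dots,h$, and
- one rank-one uniform matroid on the two edges at each plain vertex of side $j$.

Both matroids have rank $|E|/2$, and $\mathscr{M}_j$ is represented over $\mathbb{K}_j$. By Lemma 2,

$$|\mathscr{T}_i|=|V_i|\le 6D_i|\mathscr{T}_{i-1}|=L_i|\mathscr{T}_{i-1}|.$$

By (1), the graph and both matrices are therefore computed in polynomial time.

For $0\le i\le h$, call $X\subseteq E$ *$i$-clean* if it has degree one at every plain vertex and at every port in $V_{i+1}\cup\dots\cup V_h$. Every common basis is $h$-clean, and the $0$-clean sets are the perfect matchings of $H$.

An $i$-clean set $X$ has a trace $X_i$ in $H_i$. Let $\kappa_i(X)$ be the number of tests in $\mathscr{T}_i$ that $X_i$ fails. Traces preserve degrees, so for $i\ge1$ this is the number of empty ports in $V_i$.

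**Lemma 5.** *Let $0\le i<h$, and let $X$ be $i$-clean with $\kappa_i(X)\le L_i$. Then $X$ restricts to a basis of both $\mathscr{N}(\Gamma_{i+1,1})$ and $\mathscr{N}(\Gamma_{i+1,2})$ if and only if $\kappa_i(X)=0$.*

*Proof.* Fix $j$. Since $X$ has degree one at all ports in $V_{i+1}$, its restriction to $\mathscr{N}(\Gamma_{i+1,j})$ is $X_Y$, where $Y$ is the set of inner nodes $v$ with $v^+\in X$.

Suppose that $v$ reads the edge $e$ of $H_i$. Then $v^+\in X$ if and only if the even edge at $v$ in $H_{i+1}$ belongs to $X_{i+1}$. This holds if and only if $e\notin X_i$. So $Y$ is the set of nodes that read an edge outside $X_i$, and Lemma 2 gives $\mathrm{val}(Y)=g_{i+1,j}(\kappa_i(X))$.

By Lemma 3, the restriction is a basis exactly when this value is non-zero in $\mathbb{K}_j$. The claim now follows from the Counting Lemma with $L=L_i$. $\square$

### 3.3 Choosing the Equation

For $X\subseteq E$ and $1\le i\le h$, let

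$$\varphi_i(X):=\sum_{v\in V_i}(3D_i-\ell(v))\,\delta_X(v).$$

Apply the Bounding Lemma to both programs of round $i$ and add the inequalities. For every common basis $X$ we get

$$0\ \le\ |\{v\in V_i: v\text{ is empty}\}|\ \le\ L_i+\varphi_i(X). \tag{2}$$

We would like to impose $\varphi_i(X)=0$ for every $i$. However, $h$ is unbounded, and merging $h$ equations in the usual way would give superpolynomial coefficients. The one-sided bound $\varphi_i(X)\ge-L_i$ lets us use much smaller multipliers. Set $\mu_1:=1$ and $\mu_{i+1}:=\mu_i(L_i+1)$. These numbers are polynomially bounded by (1), and

$$\sum_{r<i}\mu_rL_r=\mu_i-1. \tag{3}$$

Fix a bijection $\nu:V_h\to\{1,\dots,|V_h|\}$, and define

$$\Phi_0(X):=\sum_{i=1}^h\mu_i\varphi_i(X),\qquad \Phi_r(X):=\sum_{v\in V_h}\nu(v)^r\delta_X(v)\quad(r=1,\dots,L_h).$$

**Lemma 6.** *The formula is satisfiable if and only if $\mathscr{M}_1$ and $\mathscr{M}_2$ have a common basis $X$ with $\Phi_r(X)=0$ for all $0\le r\le L_h$.*

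*Proof.* Given a satisfying assignment, let $X$ be the perfect matching of $H$ whose trace in $H_0$ is that assignment. Then $\delta_X\equiv0$, so every $\Phi_r(X)$ vanishes. For each $i$, the set $X$ is $i$-clean and $\kappa_i(X)=0$. By Lemma 5, $X$ restricts to a basis of every $\mathscr{N}(\Gamma_{i,j})$. It also has degree one at the plain vertices, so it is a common basis.

Conversely, let $X$ be a common basis on which every $\Phi_r$ vanishes. We know that $X$ is $h$-clean. We show that if $X$ is $i$-clean for some $i\ge1$, then it is $(i-1)$-clean.

Since $X$ is $i$-clean, $\varphi_r(X)=0$ for all $r>i$. From $\Phi_0(X)=0$, (2) and (3) we obtain

$$\mu_i\varphi_i(X)=-\sum_{r<i}\mu_r\varphi_r(X)\ \le\ \sum_{r<i}\mu_rL_r=\mu_i-1.$$

As $\varphi_i(X)$ is an integer, $\varphi_i(X)\le0$. Now (2) gives $\kappa_i(X)\le L_i$. By the equation in the Bounding Lemma, $V_i$ has as many full ports as empty ones. It therefore suffices to prove that $\kappa_i(X)=0$.

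If $i<h$, this follows from Lemma 5. If $i=h$, consider the $\nu$-values of the empty ports and those of the full ports. They form two disjoint sets of integers, each of size $\kappa_h(X)\le L_h$. Since $\Phi_r(X)=0$, their $r$-th power sums agree for $r=1,\dots,L_h$. By Newton's identities, the two sets are the root sets of the same monic polynomial. Being disjoint, both are empty.

We conclude that $X$ is $0$-clean, so $X_0$ is a truth assignment. There are only $L_0$ clauses, so $\kappa_0(X)\le L_0$. Lemma 5 with $i=0$ shows that $X_0$ satisfies all of them. $\square$

**Theorem 1.** *If $\mathbb{K}_1$ and $\mathbb{K}_2$ have different characteristics, then the exact common basis problem over $(\mathbb{K}_1,\mathbb{K}_2)$ is strongly NP-complete.*

*Proof.* Membership in NP follows by Gaussian elimination.

For hardness, write $\Phi_r(X)=\sum_v\pi_r(v)\delta_X(v)$, where $v$ ranges over the vertices of $H$. The coefficients $\pi_r(v)$ are non-negative integers, and by (1) they are polynomially bounded. Let $R:=1+\max_r\sum_v\pi_r(v)$, and set

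$$\pi:=\sum_{r=0}^{L_h}R^r\pi_r,\qquad a(uv):=\pi(u)+\pi(v)\ \text{ for } uv\in E,\qquad W:=\sum_v\pi(v).$$

These numbers are polynomially bounded as well, because $L_h\le72\gamma^2$. For every $X\subseteq E$,

$$a(X)-W=\sum_v\pi(v)\delta_X(v)=\sum_{r=0}^{L_h}R^r\Phi_r(X).$$

Each $\Phi_r(X)$ is an integer of absolute value less than $R$. So the right-hand side vanishes if and only if every $\Phi_r(X)$ does. The theorem follows from Lemma 6. $\square$

## 4 Hardness of the Budgeted Matroid Intersection Problem

We pass from the exact to the budgeted problem by adding a constant to all weights, as in the appendix of [2] and in [6]. Before doing so we stretch the edges. This makes missing the target as expensive as dropping an element.

**Lemma 7.** *Given a 3-SAT formula and an integer $\sigma\ge1$, one can construct, in time polynomial in $\sigma$ and the size of the formula, a budgeted instance over $(\mathbb{K}_1,\mathbb{K}_2)$ and an integer $T$ such that:*

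1. *the weights lie in $\{\sigma,\sigma+1\}$, the costs lie in $\{0,1\}$, and $B\le m$ is an integer;*
2. *$m\le\sigma N$, where $N$ is polynomially bounded and computable in polynomial time from the formula alone;*
3. *$\mathrm{opt}=T$ if the formula is satisfiable, and $\mathrm{opt}\le T-\sigma$ otherwise.*

*Proof.* Take $H$, $a$ and $W$ from the proof of Theorem 1. Insert $2\sigma a(e)$ new plain vertices into each edge $e$. The path of $e$ has $\sigma a(e)+1$ odd edges. Give cost $1$ to $\sigma a(e)$ of them, and cost $0$ to all other edges of the path. Define the two matroids on the new graph by the rule of Section 3.2, and let $\rho$ be their common rank. Set

$$w:=\sigma+c,\qquad B:=\sigma W,\qquad T:=\sigma\rho+B.$$

The new graph has $m=|E|+2\sigma a(E)$ edges, and $a(E)=2W$. This proves the first two claims, with $N:=|E|+2a(E)$.

A set is a common basis of the new matroids if and only if it has degree one at each new vertex and its trace $X$ in $H$ is a common basis of the old matroids. Its cost is then $\sigma a(X)$.

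Every feasible solution $Z$ has $w(Z)=\sigma|Z|+c(Z)\le T$. If the formula is satisfiable, some common basis has cost exactly $B$, and hence weight $T$. Suppose it is not satisfiable. If $|Z|\le\rho-1$, then $w(Z)\le T-\sigma$. Otherwise $Z$ is a common basis, and $c(Z)$ is a multiple of $\sigma$ different from $B$. Then $c(Z)\le B-\sigma$, and again $w(Z)\le T-\sigma$. $\square$

**Theorem 2.** *If $\mathbb{K}_1$ and $\mathbb{K}_2$ have different characteristics, then budgeted matroid intersection over $(\mathbb{K}_1,\mathbb{K}_2)$ is NP-hard with weights in $\{1,2\}$ and costs in $\{0,1\}$. Unless P = NP, no algorithm running in time polynomial in the input size and $1/\varepsilon$ finds, on these instances, a common independent set of weight at least $(1-\varepsilon)\mathrm{opt}$ and cost at most $(1+\varepsilon)B$.*

*Proof.* The first claim is Lemma 7 with $\sigma=1$. For the second, take $\varepsilon:=1/(2m+1)$. Then $\varepsilon\,\mathrm{opt}<1$ and $\varepsilon B<1$. By integrality, the set returned would be feasible and optimal. $\square$

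In the version with $k$ budgets there are $k$ cost functions, each with its own budget, and a solution must respect all of them.

**Theorem 3.** *Let $\mathbb{K}_1$ and $\mathbb{K}_2$ have different characteristics, and fix $\varepsilon,\eta\in(0,1)$ and $k\ge1$. Unless P = NP, no polynomial-time algorithm for instances over $(\mathbb{K}_1,\mathbb{K}_2)$ always finds a feasible solution of weight at least*

*(a) $\mathrm{opt}-(1-m^{\eta-1})\,w_{\max}$, in the case of one budget; or*

*(b) $\mathrm{opt}-(k-\varepsilon)\,w_{\max}$, in the case of $k$ budgets.*

*Proof.* (a) Apply Lemma 7 with $\sigma:=N^{\lceil1/\eta\rceil}$. Then $m^{1-\eta}\le\sigma^{1-\eta}N\le\sigma$. The permitted error is thus at most $(1-1/\sigma)(\sigma+1)<\sigma$. The algorithm would return weight greater than $T-\sigma$ if and only if the formula is satisfiable.

(b) Apply Lemma 7 with $\sigma:=\lceil k/\varepsilon\rceil$, and take the direct sum of $k$ copies of the instance. The $i$-th cost function equals $c$ on the $i$-th copy and zero elsewhere, and its budget is $B$. The optimum is $kT$ if the formula is satisfiable, and at most $kT-k\sigma$ otherwise. The permitted error is at most $k(1-1/\sigma)(\sigma+1)<k\sigma$, so the algorithm would again decide satisfiability. $\square$

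## 5 Conclusions and Open Problems

We showed that budgeted intersection of two linear matroids is strongly NP-hard when the two fields have different characteristics. For such instances, the additive error $w_{\max}$ of the gasoline algorithm cannot be reduced by any constant factor unless P = NP. Our argument says nothing about budgeted matching, or about an FPTAS for two matroids over the same field.

The polynomial that bounds the size of our instances has a very large degree, because of the power sums in the last round. Under the Exponential Time Hypothesis the reduction therefore gives only a weak bound on how the running time must depend on $1/\varepsilon$. Can one exclude time $2^{o(1/\varepsilon)}m^{O(1)}$ for a binary and a ternary matroid?

The summands $\mathscr{N}(\Gamma_{i,j})$ grow with the formula. Does strong NP-hardness persist when both matroids are direct sums of matroids of bounded size?

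Finally, the oracle lower bound of [10] needs only a parity constraint, whereas we use an equation over the integers. We do not know whether it is NP-hard to find a common basis of a binary and a ternary matroid that has an odd number of marked elements.

## Appendix: Two Matching Upper Bounds

The first bound concerns the algorithm of [2, Section 4], without any change. Only the last estimate of the analysis is different.

**Lemma 8.** *For arbitrary matroids and one budget, the algorithm of [2] finds in polynomial time a feasible solution of weight at least $\mathrm{opt}-w_{\max}$.*

*Proof.* We use the following facts from [2, Section 4 and the proof of Lemma 7]. The algorithm may first add dummy elements of weight and cost zero. Unless it stops with an optimal solution, it computes a multiplier $\lambda\ge0$, a common independent set $X$, distinct elements $x_1,\dots,x_{q+1}\in X$ and distinct elements $y_1,\dots,y_{q+1}\notin X$. With $w_\lambda:=w-\lambda c$, these satisfy

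$$w_\lambda(X)+\lambda B\ge\mathrm{opt},\qquad \sum_{i=1}^{q+1}\big(w_\lambda(y_i)-w_\lambda(x_i)\big)\ge0,\qquad c(X)+\sum_{i=1}^{q+1}\big(c(y_i)-c(x_i)\big)>B.$$

The second inequality is the Gasoline Lemma for the prefix of length $q+1$. The third holds because $q$ is the length of the longest prefix within the budget. The output is the feasible solution $X':=(X\setminus\{x_1,\dots,x_{q+1}\})\cup\{y_1,\dots,y_q\}$.

Consider $X'':=X'\cup\{y_{q+1}\}$, which need not be independent. The three inequalities give

$$w(X'')=w_\lambda(X'')+\lambda c(X'')\ge w_\lambda(X)+\lambda B\ge\mathrm{opt}.$$

Hence $w(X')\ge\mathrm{opt}-w(y_{q+1})\ge\mathrm{opt}-w_{\max}$. $\square$

The second bound is essentially the result of [3]. We recall the argument in the form that we need.

**Lemma 9.** *Let $\mathbb{K}_1$ and $\mathbb{K}_2$ have the same characteristic, and let weights and costs be polynomially bounded non-negative integers. For instances over $(\mathbb{K}_1,\mathbb{K}_2)$, deciding whether some common independent set has a given weight and a given cost is in RP. Hence so are the exact common basis problem and the decision version of the budgeted problem.*

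*Proof.* Regard the two matrices $A_1,A_2$ as matrices over a common field, which is $\mathbb{Q}$ or a sufficiently large finite field. Let $Z$ be a matrix of indeterminates of suitable shape. Let $\Delta$ be the diagonal matrix with entries $\xi_e\,x^{w(e)}y^{c(e)}$, where the $\xi_e$, $x$ and $y$ are further indeterminates. Write $A_j[X]$ for the columns of $A_j$ indexed by $X$. Expanding into principal minors gives

$$\det\big(I+\Delta A_2^{\mathsf T}ZA_1\big)=\sum_{X\subseteq E}x^{w(X)}y^{c(X)}\det\big(A_2[X]^{\mathsf T}Z\,A_1[X]\big)\prod_{e\in X}\xi_e .$$

The determinant on the right is a non-zero polynomial exactly when $X$ is independent in both matroids. Terms for different sets $X$ cannot cancel. So a set of the required kind exists if and only if the corresponding monomial in $x$ and $y$ has a non-zero coefficient. This is tested by substituting random values for $Z$ and the $\xi_e$ and interpolating in $x$ and $y$.

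For the exact common basis problem, take $w=a$ and $c\equiv1$. For the budgeted problem, try all of the polynomially many pairs of weight and cost. $\square$
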